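# Boosted Sequence Generation Without Compounding Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autoregressive model whose next-token predictions have error $\varepsilon$ can be wrong about almost every sequence of length $L\gg1/\varepsilon$. Known guarantees either deteriorate polynomially with $L$ or assume a control of density ratios that supervised training does not provide. We show that boosted density estimation, in which a classifier between the data and the current model supplies a multiplicative correction, removes the dependence on $L$ once the generator may erase. Our algorithm uses only next-token predictors and classifiers of prefixes. If their *average* error is at most $\varepsilon\le 1/200$, its output is within $100\varepsilon$ of the data distribution in total variation, for every length and for discrete or continuous tokens. Training takes polynomially many rounds, and generation takes $O(L^{1+O(\varepsilon)})$ expected calls to the learners. With more rounds, $8L$ calls suffice. The error is optimal up to a constant, and without retraining exponentially many calls can be necessary.

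## 1 Introduction

An autoregressive model writes $L$ tokens in turn, drawing each from a learned predictor, and the errors of the predictor compound. Whether this is avoidable is an old question in structured prediction and imitation learning (Kääriäinen, 2006; Ross and Bagnell, 2010). It also drives recent theory for language models (Rohatgi et al., 2025a,b). We consider it in the following form.

> Suppose next-token predictors and classifiers of prefixes can be learned with error $\varepsilon$, on average over their training distributions. Is there an efficient generator whose error on whole sequences is $O(\varepsilon)$, whatever their length?

The wording is ours. To our knowledge, all previous bounds for efficient generators under such an assumption grow polynomially with $L$. The difficulty is that an average guarantee lets the learners be slightly wrong everywhere, or completely wrong on $\varepsilon L$ consecutive positions of every sequence.

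We answer the question affirmatively, starting from the idea of Cranko and Nock (2018). They multiply a density by the ratio obtained from a classifier and show that a potential decreases, up to an error term. Such a procedure corrects itself, since a mistake in one round becomes part of the discrepancy seen by the next classifier.

We apply this update to the distribution of *unfinished drafts*, with three changes. Mass removed by the update is sent back to a shorter prefix. The data undergo the mirror image of the update. Finally, the Kullback–Leibler potential is replaced by a transport distance on a tree of checkpoints.

Section 2 fixes notation, Section 3 gives the algorithm and its guarantees, Section 4 gives two lower bounds, and Section 5 concludes. The supplementary material compares the guarantees with earlier ones (Appendix A), treats finite samples (Appendix B) and contains the proofs (Appendix C).

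### 1.1 Related work

The additive cost of behaviour cloning can grow like $\varepsilon L^2$, and its total variation error like $\varepsilon L$ (Ross and Bagnell, 2010). Querying an expert improves the additive cost when mistakes are recoverable (Ross et al., 2011), but the mistakes remain in the sequence. Foster et al. (2024) obtain horizon-free bounds for well-specified models by controlling the log loss *summed* over positions. Under misspecification, Rohatgi et al. (2025a) show that next-token objectives lose a factor of order $L$. The bound for probability trees also grows with depth (Beygelzimer et al., 2009). Langford (2010) asked to remove that dependence when evaluating a single probability, a problem we do not treat.

A second line of work adds a verifier of prefixes. The backtracking walk of Sinclair and Jerrum (1989) was adapted to language models by Rohatgi et al. (2025b). Golowich, Moitra and Rohatgi (2026) study the query complexity of this setting, and Golowich et al. (2026) analyse particle filters. These guarantees require the ratio between the verifier and the truth to be bounded, uniformly or in moments. Small average classification error implies neither.

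Several of our ingredients have precedents. Classifiers are used to correct generators by Grover and Ermon (2018), Azadi et al. (2019) and Alvarez-Melis et al. (2022). Lamb et al. (2016) discriminate between teacher-forced and free runs, and Cundy and Ermon (2024) train with a backspace token. Redrawing from the uncovered part of a target appears in AdaGAN (Tolstikhin et al., 2017) and speculative decoding (Leviathan et al., 2023). Rewinding to checkpoints at several scales comes from interactive coding (Schulman, 1992; Haeupler, 2014). Our contribution is a rule under which rewinding makes two *distributions* agree, at a cost charged to the learners' errors.

## 2 Preliminaries

The prompts $\mathcal X$ and the tokens $\Sigma$ are standard Borel spaces, and $P$ is a distribution on $\mathcal X\times\Sigma^L$, with $L\ge1$. A *draft of length* $i$ is an element of $\mathcal X\times\Sigma^i$.

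A finite signed measure $\sigma$ on drafts has one component $\sigma_i$ for each length $0\le i\le L$. We write $\|\sigma\|$ for the total mass of $|\sigma|$, so that $\mathrm{TV}(P,Q)=\frac12\|P-Q\|$.

A *predictor* $\pi$ is a Markov kernel from drafts to tokens. Let $\nu$ be a signed measure on drafts of length $i$. Then $\nu\otimes\pi$ is the result of appending a token drawn from $\pi$, and $\nu|_j$ is the result of truncating to length $j\le i$. We use
$$\|\nu|_j\|\le\|\nu\|,\qquad \|\nu\otimes\pi\|=\|\nu\|,\qquad (\nu\otimes\pi)|_j=\nu|_j .$$

A *classifier* is a measurable function $D$ from drafts to $[0,1]$. If its positive and negative examples have finite measures $A$ and $B$, the Bayes classifier is $D^*=\mathrm dA/\mathrm d(A+B)$. The odds $d=D/(1-D)\in[0,\infty]$ estimate $\mathrm dA/\mathrm dB$.

**Example (compounding).** Let $P$ be the point mass at $0^L$, and let $\pi$ emit a $1$ with probability $\varepsilon$. Sampling from $\pi$ has total variation error $1-(1-\varepsilon)^L$.

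**Example (boosted density estimation).** Cranko and Nock train $D_t$ to separate $P$ from $Q_{t-1}$ and set $\mathrm dQ_t\propto d_t^{\alpha_t}\,\mathrm dQ_{t-1}$. They bound $\mathrm{KL}(P,Q_t)$ by $(1-\alpha_t)\mathrm{KL}(P,Q_{t-1})$ plus an error term. One exact update with $\alpha_t=1$ repairs the previous example. Implementing it by rejection and restart, however, takes $(1-\varepsilon)^{-L}$ attempts on average.

## 3 Boosted sequence generation

We first specify where a rejected draft is sent and how often it is examined. Each length $i\ge1$ has a *checkpoint* $p(i)<i$. These form a tree on $\{0,\dots,L\}$ rooted at $0$. We write $j\preceq i$ when $j$ is $i$ or an ancestor of $i$.

**Definition.** A *$K$-schedule* consists of checkpoints $p$, heights $F(0)=0,F(1),\dots,F(L)$, and rates $r(0),\dots,r(L)\in(0,1]$. Writing
$$g(i)=F(i)-F(i-1),\qquad w(i)=F(i)-F(p(i)),$$
we require for $1\le i\le L$ that

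- **(S1)** $p(i)\preceq i-1$;
- **(S2)** $g(i)\ge1$ and $w(i)\le Kg(i)$;
- **(S3)** $r(p(i))\le r(i)/2$.

We put $\Lambda=F(L)$ and $g(L+1)=\Lambda$.

These conditions imply $w(i)\ge g(i)\ge1$, $K\ge1$, $\Lambda\ge L$ and $r(0)=\min_i r(i)$.

To see the purpose of (S3), consider two rejected drafts, one a prefix of the other. If they retreat at the same speed, they meet only at the root. The condition makes the shorter one wait.

The simplest schedule has $p(i)=i-1$, but its rates span a factor $2^L$. Shallower trees give faster schedules. For $b=2$, the checkpoints below are those of Fenwick (1994).

**Proposition 1.** *Let $\theta>0$, let $b\ge2$ be an integer, and put $k=\lfloor\log_bL\rfloor+1$. There is a $(1+1/\theta)$-schedule with*
$$\Lambda\le(1+\theta)^{k-1}L,\qquad r(0)=2^{-(b-1)k}.$$
*Its checkpoint map decreases the lowest nonzero base-$b$ digit by one. For $b=L+1$ it is a $1$-schedule.*

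The algorithm runs two random processes, both starting at length $0$. The *writer* receives a prompt drawn from $P$ and generates tokens. The *reader*, used only in training, draws $Z\sim P$ once, and its draft is always a prefix of $Z$.

Let $P_t$ and $Q_t$ be the laws of the unfinished drafts of the reader and the writer after round $t$. They are sub-probability measures, and $P_0=Q_0$.

> **Algorithm 1 (Rewind).** For $t=1,\dots,T$:
>
> **Train.** Let $A_t$ and $B_t$ be $P_{t-1}$ and $Q_{t-1}$ with the component of length $i$ multiplied by $r(i)$. Fit a classifier $D_t$, with odds $d_t$, to separate $A_t$ from $B_t$. Fit a predictor $\pi_t$ to the reader's next token under $A_t$.
>
> **Move.** An unfinished process with a draft $u$ of length $i$ wakes with probability $r(i)$. If it wakes:
>
> 1. The draft is *kept* with probability $\min\{1,d_t(u)\}$ for the writer and $\min\{1,1/d_t(u)\}$ for the reader. Otherwise it is *rejected*.
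> 2. A kept draft advances with probability $1/g(i+1)$. For $i<L$, the writer appends a token drawn from $\pi_t(\cdot\mid u)$, and the reader appends the next token of $Z$. For $i=L$, the process finishes.
> 3. A rejected draft with $i\ge1$ is cut back to length $p(i)$ with probability $1/w(i)$.
>
> In all other cases the draft is unchanged. All coins are fresh.
>
> **Output.** The writer's finished draft, or its prompt followed by a default sequence if it has not finished.

Let $Q$ be the law of the output, with the learners held fixed. Each awakening is a *call*. It costs one evaluation of a classifier and at most one draw from a predictor. At test time only the writer runs, and it skips idle rounds by drawing geometric waiting times.

Let $D_t^*$ be the Bayes classifier for $A_t$ and $B_t$. Let $\pi_t^*(\cdot\mid u)$ be the law of the next token of $Z$, given that the reader holds $u$ after round $t-1$. In general this is not $P(\cdot\mid u)$, because readers whose continuations the writer misses come back to teach them again. The error and the expected number of calls in round $t$ are
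$$e_t=\int|D_t-D_t^*|\,\mathrm d(A_t+B_t)+\int_{\text{length}<L}\mathrm{TV}(\pi_t,\pi_t^*)\,\mathrm dA_t,\qquad n_t=\|A_t+B_t\|.$$
We write $E=\sum_{t\le T}e_t$ and $N=\sum_{t\le T}n_t$. Thus $E/N$ is the average error per call.

### 3.1 General convergence results

The results of this subsection hold for arbitrary learners. First, the multiplicative update makes the kept parts of the two processes agree, up to the classifier's error.

**Proposition 2.** *Let $A_t^+$ and $B_t^+$ be the kept parts of $A_t$ and $B_t$, and put $\Delta_t=A_t^+-B_t^+$. Then*
$$\|\Delta_t\|\le2\int|D_t-D_t^*|\,\mathrm d(A_t+B_t),$$
*and the two rejected parts sum to the measure $|A_t-B_t-\Delta_t|$.*

It remains to show that rejections are rare, so that the processes finish. For a signed measure $\sigma$ on drafts define
$$S_j\sigma=\sum_{i\succeq j}\sigma_i|_j,\qquad \Phi(\sigma)=\sum_{j=1}^Lw(j)\,\|S_j\sigma\|.$$
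The seminorm $\Phi$ is the usual expression for transport cost on a weighted tree (Evans and Matsen, 2012).

**Theorem 3.** *Put $\sigma^t=P_t-Q_t$ and $G_t=\sum_{j\ge1}r(j)\|S_j\sigma^{t-1}\|$. For every $K$-schedule and all learners,*
$$\Phi(\sigma^t)\le\Phi(\sigma^{t-1})-\tfrac12G_t+4Ke_t,\tag{1}$$
$$\|A_t-B_t\|\le\tfrac32G_t+r(0)\|S_0\sigma^{t-1}\|.\tag{2}$$
*The last term of (2) can be omitted if its left side is restricted to lengths $i\ge1$.*

A unit of error therefore causes only $O(K)$ rejections of nonempty drafts, however long it stays undetected.

**Corollary 4.** *Let $m_T=\|P_T\|+\|Q_T\|$. For every $K$-schedule, all learners and all $T\ge1$,*
$$N\le4\Lambda+\Big(24K+4+\frac{4r(0)T}{\Lambda}\Big)E,\tag{3}$$
$$\mathrm{TV}(P,Q)\le\frac E\Lambda+\frac{m_T}2,\qquad m_T\le\frac N{r(0)T}.\tag{4}$$
*The writer erases at most $14KE$ tokens in expectation.*

### 3.2 Convergence under an average error assumption

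**Assumption (Average Error Assumption).**
$$E\le\varepsilon\max\{N,\Lambda\}.\tag{AEA}$$

This holds whenever the average error per call is at most $\varepsilon$. In particular, it holds if every learner has mean error at most $\varepsilon/2$ on its own training distribution. It also allows whole rounds, positions or prompts to be handled arbitrarily badly. No independence of errors, bound on a density ratio or domination of $P$ is required.

**Theorem 5.** *Let $0<\varepsilon\le1/200$. Take a $K$-schedule with $K\le1+1/(200\varepsilon)$, and let $T=\lfloor\Lambda/(20\varepsilon r(0))\rfloor$. Under (AEA),*
$$\mathrm{TV}(P,Q)\le100\,\varepsilon .$$
*In expectation, the writer makes at most $8\Lambda$ calls and erases at most $112K\varepsilon\Lambda$ tokens.*

Taking $\theta=200\varepsilon$ in Proposition 1 answers the question of Section 1.

**Corollary 6.** *For every $L$ and $0<\varepsilon\le1/200$, Algorithm 1 attains $\mathrm{TV}(P,Q)\le100\varepsilon$ under (AEA), at either of the following costs.*

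1. *With $b=2$: at most $L^{2+300\varepsilon}/(10\varepsilon)$ rounds and $8L^{1+300\varepsilon}$ expected calls.*
2. *With $b=L+1$: at most $L2^L/(20\varepsilon)$ rounds, $8L$ expected calls and $112\varepsilon L$ expected erased tokens.*

The first version can be trained round by round in polynomial time, given efficient learners (Appendix B). It makes $O(L)$ calls whenever $\varepsilon=O(1/\log L)$. The second is a guarantee for a single model that takes the round index as an input. We do not claim that it can be trained efficiently.

**Remark.** Let $\rho_D$ and $\rho_\pi$ be the total excess log losses of the classifiers and predictors, each divided by $N$. The Pinsker and Cauchy–Schwarz inequalities give $E/N\le\sqrt{\rho_D/2}+\sqrt{\rho_\pi/2}$. So (AEA) follows from small excess cross entropy per example.

The error level need not be known if the trainer monitors $N$ and $m_T$.

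**Theorem 7.** *Fix a $K$-schedule and $\eta\in(0,1)$. Stop after the first round $T$ at which $N\ge8\Lambda$ or $m_T\le\eta$. Then, for arbitrary learners,*
$$T\le1+\frac{8\Lambda}{\eta r(0)},\qquad N\le10\Lambda,\qquad \mathrm{TV}(P,Q)\le112K\,\frac EN+\eta .$$

## 4 Lower bounds

The order of the error in Theorem 5 cannot be improved.

**Proposition 8.** *Consider a reduction that sees $P$ only through its learners. Suppose it computes each training example from at most one data sequence, earlier learners and independent coins. For every $\varepsilon\in(0,1]$ there are a distribution $P$ on $\{0,1\}^L$ and learners, each with error at most $\varepsilon/2$, for which $\mathrm{TV}(P,Q)\ge\varepsilon/4$.*

The proof uses only the first token. It therefore also rules out first boosting every token to accuracy $\varepsilon/L$ and then summing the errors.

Retraining is needed as well. With one predictor and one verifier, no decoding strategy is efficient.

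**Proposition 9.** *Let $1/\varepsilon$ and $\varepsilon L$ be positive integers. There is a family of triples $(P,\pi,D)$ over binary tokens with the following properties.*

1. *At every length, $\pi$ has mean error at most $\varepsilon/2$ on prefixes from $P$.*
2. *At every length, $D$ has mean error at most $\varepsilon/2$ on the balanced problem of separating prefixes from $P$ from prefixes sampled by $\pi$.*
3. *Any generator that sees the triple only through at most $q$ evaluations of $\pi$ and $D$ has $\mathrm{TV}(P,Q)\ge1-(q+1)2^{-\varepsilon L}$ on some member of the family.*

## 5 Conclusion

Errors need not compound in a generator that can erase and whose learners are boosted against its own drafts. Below a universal threshold, the error on whole sequences is within a constant of the average error per call.

We have not optimised the constants or run experiments. We also do not know whether these learners allow $O(L)$ calls and polynomially many rounds simultaneously when $\varepsilon\log L$ is large.

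---

# Supplementary Material

## A Epilogue

The guarantees differ in what they assume of the learners, the error they deliver and the cost of generation.

| Method | Assumption | Error | Calls |
|---|---|---|---|
| Plain sampling | Average error $\varepsilon$ | Up to $1-(1-\varepsilon)^L$ | $L$ |
| Sinclair–Jerrum walk | Every prefix mass known within a constant factor, exactly at length $L$ | Any fixed tolerance | $\tilde O(L^2)$ |
| Any decoder, no retraining (Proposition 9) | Average error $\varepsilon$ | At most $1/2$ | At least $2^{\varepsilon L-1}-1$ |
| Algorithm 1 | Average error $\varepsilon$ | $100\varepsilon$ | $8L^{1+300\varepsilon}$, or $8L$ |

As in any adaptive reduction (Beygelzimer et al., 2015), the assumption concerns the learning problems that the algorithm creates. These may be harder than next-token prediction under $P$. Our result is therefore consistent with the lower bounds of Rohatgi et al. (2025a), which measure misspecification against a fixed class of sequence models. It also does not make the amount of training data independent of $L$.

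Finally, the writer must be able to undo its moves. This is possible for text, programs and plans, but generally not for actions in a physical environment.

## B Boosting with estimates

The measures $A_t$ and $B_t$ can be sampled by simulation. In round $t$, perform $M$ independent trials. Each trial chooses the reader or the writer by a fair coin, runs it on fresh data through round $t-1$, and tosses its waking coin.

An awake process yields a classification example. An awake reader of length less than $L$ also yields a next-token example. Each learner receives its first $s$ examples. If fewer are available, an arbitrary hypothesis is used.

**Theorem 10.** *Take $\varepsilon$, the schedule and $T$ as in Theorem 5, and let $\delta\in(0,1)$. Suppose that each learner, given $s$ independent examples from a problem posed to it, has mean error at most $\varepsilon/4$ with probability at least $1-\delta/(4T)$. If*
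$$M\ge\frac{4T}{\varepsilon\Lambda}\Big(4s+16\log\frac{4T}\delta\Big),$$
*then the conclusions of Theorem 5 hold with probability at least $1-\delta$.*

For $b=2$ it suffices to take $M=O\big(L\varepsilon^{-2}(s+\log(T/\delta))\big)$, and each trial makes at most $T$ calls.

## C Proofs of formal results

### Proof of Proposition 1

Write $i=\sum_{j<k}i_jb^j$ in base $b$. For $i\ge1$, let $v$ be the least index with $i_v\ne0$. With $\lambda=1+(1+\theta)(b-1)$, define
$$p(i)=i-b^v,\qquad F(i)=\sum_ji_j\lambda^j,\qquad r(i)=2^{-h(i)},$$
where $h(i)=(b-1)(v+1)-i_v$ for $i\ge1$, and $h(0)=(b-1)k$.

The digits of $i-1$ agree with those of $p(i)$ at positions $v$ and above, and equal $b-1$ below $v$. Repeated application of $p$ clears the lower digits, which proves (S1).

The same description gives $w(i)=\lambda^v$ and
$$g(i)=\lambda^v-(b-1)\frac{\lambda^v-1}{\lambda-1}=\frac{\theta\lambda^v+1}{1+\theta}.$$
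Hence $g(i)\ge1$ and $w(i)\le(1+1/\theta)g(i)$, which is (S2).

If $i_v\ge2$, then $h(p(i))=h(i)+1$. If $i_v=1$, then $p(i)$ is zero or has its lowest nonzero digit above position $v$. In that case $h(p(i))\ge(b-1)(v+1)=h(i)+1$. Since $h\ge0$, the rates lie in $(0,1]$ and (S3) holds.

Finally, $\lambda\le(1+\theta)b$ gives $F(L)\le(1+\theta)^{k-1}L$. For $b=L+1$ we always have $v=0$, so $g(i)=w(i)=1$ for $1\le i\le L$. ∎

### Proof of Proposition 2

Drop the index $t$ and put $H=\max\{D,1-D\}\ge\frac12$. The reader is kept with probability $(1-D)/H$ and the writer with probability $D/H$. The density of $\Delta$ with respect to $A+B$ is therefore
$$\frac{D^*(1-D)-(1-D^*)D}{H}=\frac{D^*-D}{H},$$
which gives the first claim.

The rejected measures $A-A^+$ and $B-B^+$ are carried by the disjoint sets $\{D>\frac12\}$ and $\{D<\frac12\}$. Their sum is thus the absolute value of their difference, which is $A-B-\Delta$. ∎

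### Proof of Theorem 3

Fix $t$ and write $\sigma=\sigma^{t-1}$, $\pi=\pi_t$ and $\pi^*=\pi_t^*$. In this proof, subscripts on measures denote lengths. For a signed measure $\nu$ on drafts of length $i$, define
$$\mathsf{back}(\nu)=\nu|_{p(i)}-\nu\quad(i\ge1),\qquad 
\mathsf{fwd}(\nu)=\begin{cases}\nu\otimes\pi-\nu,&i<L,\\-\nu,&i=L.\end{cases}$$

**Step 1: the dynamics.** Given the reader's draft, its decisions in round $t$ are independent of $Z$. An advancing reader therefore appends a token with law $\pi^*$. Also,
$$(A_i-A_i^+)-(B_i-B_i^+)=r(i)\sigma_i-\Delta_i,$$
$$A_i^+\otimes\pi^*-B_i^+\otimes\pi=\Delta_i\otimes\pi+A_i^+\otimes(\pi^*-\pi).$$
Subtracting the writer's transition from the reader's gives
$$\sigma^t=\sigma^\circ-\sum_{i=1}^L\frac{\mathsf{back}(\Delta_i)}{w(i)}+\sum_{i=0}^L\frac{\mathsf{fwd}(\Delta_i)}{g(i+1)}+\sum_{i=0}^{L-1}\frac{A_i^+\otimes(\pi^*-\pi)}{g(i+1)},\tag{5}$$
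where
$$\sigma^\circ=\sigma+\sum_{i=1}^L\frac{r(i)}{w(i)}\,\mathsf{back}(\sigma_i)$$
is the outcome of a round without errors.

**Step 2: a round without errors contracts.** The relation $j\preceq i$ holds exactly when $j=i$ or $j\preceq p(i)$. In the second case, the two terms of $\mathsf{back}(\nu)$ have the same truncation to length $j$. Hence, for $\nu$ on length $i$,
$$S_j\,\mathsf{back}(\nu)=\begin{cases}-\nu,&j=i,\\0,&j\ne i.\end{cases}\tag{6}$$
Splitting the descendants of $j$ among its children gives, for every $j\ge0$,
$$\sigma_j=S_j\sigma-\sum_{c:\,p(c)=j}(S_c\sigma)|_j.\tag{7}$$
By (6) and (7), for $j\ge1$,
$$S_j\sigma^\circ=\Big(1-\frac{r(j)}{w(j)}\Big)S_j\sigma+\frac{r(j)}{w(j)}\sum_{c:\,p(c)=j}(S_c\sigma)|_j .$$
Both coefficients are nonnegative, since $r(j)\le1\le w(j)$. Take norms, multiply by $w(j)$ and sum. By (S3),
$$\Phi(\sigma^\circ)\le\Phi(\sigma)-\sum_{c\ge1}\big(r(c)-r(p(c))\big)\|S_c\sigma\|\le\Phi(\sigma)-\tfrac12G_t.$$

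**Step 3: the error terms.** By (6), $\Phi(\mathsf{back}(\Delta_i))=w(i)\|\Delta_i\|$.

Next let $i<L$. If $j\preceq p(i+1)$, then (S1) gives both $j\preceq i$ and $j\preceq i+1$, so $S_j\mathsf{fwd}(\Delta_i)=0$. The only other indices that can contribute are $i+1$ and those on the path from $i$ up to, but excluding, $p(i+1)$. Each contributes a measure of norm at most $\|\Delta_i\|$. Their weights sum to
$$w(i+1)+F(i)-F(p(i+1))=2w(i+1)-g(i+1).$$
Thus (S2) gives
$$\Phi(\mathsf{fwd}(\Delta_i))\le(2K-1)\,g(i+1)\,\|\Delta_i\|.$$
This also holds for $i=L$, because the weights on the path from $L$ to the root sum to $\Lambda=g(L+1)$, and $K\ge1$.

The measure $A_i^+\otimes(\pi^*-\pi)$ lives on length $i+1$, and its truncations to shorter lengths vanish. Since $A_i^+\le A_i$,
$$\Phi\big(A_i^+\otimes(\pi^*-\pi)\big)\le2K\,g(i+1)\int\mathrm{TV}(\pi,\pi^*)\,\mathrm dA_i .$$

The three sums in (5) therefore have total seminorm at most
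$$2K\|\Delta\|+2K\int_{\text{length}<L}\mathrm{TV}(\pi,\pi^*)\,\mathrm dA\le4Ke_t,$$
by Proposition 2. Together with Step 2, this proves (1).

**Step 4: the discrepancy seen by the classifier.** By (7) and (S3),
$$\|A-B\|=\sum_{j\ge0}r(j)\|\sigma_j\|\le r(0)\|S_0\sigma\|+\sum_{c\ge1}\big(r(c)+r(p(c))\big)\|S_c\sigma\|\le r(0)\|S_0\sigma\|+\tfrac32G_t.$$
The term containing $S_0$ arises only from $j=0$. This proves (2) and the last claim. ∎

### Proof of Corollary 4

**Finished drafts.** Let $P_t^{\rm fin}$ and $Q_t^{\rm fin}$ be the measures of drafts finished by round $t$. In each round their difference increases by the length-$L$ component of $\Delta_t/\Lambda$. By Proposition 2,
$$\|P_t^{\rm fin}-Q_t^{\rm fin}\|\le2E/\Lambda\qquad(t\le T).\tag{8}$$
Neither process changes its prompt, and the two prompts have the same law. Hence $S_0\sigma^t=-(P_t^{\rm fin}-Q_t^{\rm fin})|_0$, and $\|S_0\sigma^t\|\le2E/\Lambda$.

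**Rejections.** Since $\sigma^0=0$ and $\Phi\ge0$, summing (1) gives $\sum_tG_t\le8KE$. Let $R$ be the expected number of rejections in the two processes together. Proposition 2 and (2) give
$$R\le\sum_t\big(\|A_t-B_t\|+2e_t\big)\le(12K+2)E+\frac{2r(0)T}{\Lambda}E.\tag{9}$$
The last term is absent if only rejections at lengths $i\ge1$ are counted. Each such rejection erases $(i-p(i))/w(i)\le1$ tokens in expectation, because $g\ge1$. So at most $(12K+2)E\le14KE$ tokens are erased in expectation.

**Calls.** Give an unfinished draft of length $i$ the height $F(i)$, and a finished draft the height $2\Lambda$. A call at which the draft is kept raises the height by exactly $1$ in expectation. A rejection lowers it by at most $1$ in expectation. Both heights start at $0$ and never exceed $2\Lambda$, so
$$(N-R)-R\le4\Lambda.$$
Together with (9), this is (3).

**Total variation.** A finished reader holds $Z$. Thus $P-P_T^{\rm fin}$ is a nonnegative measure of mass $\|P_T\|$. Likewise, $Q-Q_T^{\rm fin}$ is nonnegative with mass $\|Q_T\|$. With (8), this gives the first inequality in (4).

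The unfinished mass $m_t=\|P_t\|+\|Q_t\|$ is nonincreasing, and $n_t\ge r(0)m_{t-1}$. Summing over $t$ gives the second inequality. ∎

### Proof of Theorem 5

The hypotheses give $(24K+4)\varepsilon\le28\varepsilon+0.12\le0.26$ and $4r(0)T\varepsilon/\Lambda\le0.2$.

If $N>\Lambda$, then (AEA) and (3) give $N\le4\Lambda+0.46N$. Since $N\le2T$ is finite, it follows that $N\le8\Lambda$. This bound is trivial if $N\le\Lambda$. In both cases $E\le8\varepsilon\Lambda$, which gives the bound on erasures.

Since $\Lambda/(20\varepsilon)\ge10$ and $r(0)\le1$,
$$r(0)T\ge\frac{\Lambda}{20\varepsilon}-1\ge\frac{0.9\,\Lambda}{20\varepsilon}.$$
By (4), $m_T\le178\varepsilon$ and $\mathrm{TV}(P,Q)\le8\varepsilon+89\varepsilon\le100\varepsilon$. ∎

### Proof of Corollary 6

Apply Theorem 5 to the schedules of Proposition 1 with $\theta=200\varepsilon$. For $b=2$,
$$r(0)\ge\frac1{2L},\qquad \Lambda\le L^{1+\log_2(1+200\varepsilon)}\le L^{1+300\varepsilon}.$$
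For $b=L+1$ we have $K=1$, $\Lambda=L$ and $r(0)=2^{-L}$. ∎

### Proof of Theorem 7

Every executed round has $r(0)\eta\le n_t\le2$. This gives the bound on $T$, and $N\le8\Lambda+2\le10\Lambda$.

Put $\bar\varepsilon=E/N$, so that $E/\Lambda\le10\bar\varepsilon$. The error bound is trivial if $112K\bar\varepsilon\ge1$, and it follows from (4) if $m_T\le\eta$.

In the remaining case, $N\ge8\Lambda$ and $(24K+4)\bar\varepsilon\le\frac14$. Dividing (3) by $N$ gives
$$1\le\frac12+\frac14+\frac{4r(0)T\bar\varepsilon}{\Lambda}.$$
Hence $r(0)T\bar\varepsilon\ge\Lambda/16$. By (4), $m_T\le160\bar\varepsilon$ and $\mathrm{TV}(P,Q)\le90\bar\varepsilon$. ∎

### Proof of Proposition 8

Let $U$ be uniform on $\{0,1\}^L$ and put $\gamma=\varepsilon/2$. Let $P_\pm$ have density $1\pm\gamma(-1)^{z_1}$ with respect to $U$. Answer every learning problem with the hypothesis that would be Bayes optimal if the data came from $U$.

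Given the earlier learners, the measure of training examples has the form $\int\kappa(z,\cdot)\,\mathrm dP(z)$, for a nonnegative kernel $\kappa$ that does not depend on $P$. Under $P_\pm$ it therefore has a density $f\in[1-\gamma,1+\gamma]$ with respect to its counterpart under $U$.

Conditionally on the features, the law of the label changes in total variation by
$$\frac{\mathbb E|f-\mathbb Ef|}{2\,\mathbb Ef}\le\frac{\gamma}{2(1-\gamma)}\le\gamma,$$
where the expectations are conditional and taken under $U$. So the same learners have error at most $\varepsilon/2$ for both $P_+$ and $P_-$, and the reduction returns the same $Q$. Since $\mathrm{TV}(P_+,P_-)=\gamma$, one of the two is at distance at least $\varepsilon/4$ from $Q$. ∎

### Proof of Proposition 9

Put $J=1/\varepsilon$ and $\ell=\varepsilon L$, and split the positions into $J$ consecutive blocks of length $\ell$. The family is indexed by $\xi\in\{0,1\}^\ell$. Under $P$, the prompt $x$ is uniform on $\{1,\dots,J\}$. It is followed by the sequence $y^{x,\xi}$, which equals $\xi$ on block $x$ and $0$ elsewhere.

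The predictor $\pi$ emits a fair bit in block $x$ and $0$ elsewhere. The classifier equals $\frac12$ at lengths $i<x\ell$. At lengths $i\ge x\ell$, it equals $1/(1+2^{-\ell})$ on the prefix of $y^{x,\xi}$ and $0$ on all other drafts.

Both are Bayes optimal unless $(x-1)\ell\le i<x\ell$. For each $i$ this concerns at most one prompt, of probability $\varepsilon$, and there each error is at most $\frac12$. This proves the first two properties.

The predictor does not depend on $\xi$, and each evaluation of $D$ tests at most one candidate for $\xi$. Fix the generator's prompt and coins, and follow the run in which every test fails. This run tests at most $q$ candidates, and its output is correct for at most one more. For every other $\xi$, the generator follows the same run and is wrong.

Averaging over prompts, coins and uniform $\xi$, the probability of producing $y^{x,\xi}$ is at most $(q+1)2^{-\ell}$. Some $\xi$ therefore satisfies the third property. ∎

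### Proof of Theorem 10

Put $\mu=\varepsilon\Lambda/(4T)$. The algorithm poses $2T$ problems. The *mass* of a problem is the mass of the measure over which its error is integrated in $e_t$. Pointwise errors are at most $1$, so problems of mass less than $\mu$ contribute at most $2T\mu=\varepsilon\Lambda/2$ to $E$.

Condition on the earlier rounds and consider a problem of mass at least $\mu$. Each trial yields an example for it with probability at least $\mu/2$. The number of examples is thus binomial with mean at least $2s+8\log(4T/\delta)$. By the Chernoff bound, it is less than $s$ with probability at most $\delta/(4T)$.

Given that there are at least $s$ examples, the first $s$ are independent draws from the problem's normalised measure. The learner then has mean error at most $\varepsilon/4$, except with probability $\delta/(4T)$.

By a union bound, with probability at least $1-\delta$ none of these failures occurs. Each problem in round $t$ has mass at most $n_t$, so on this event
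$$E\le\frac{\varepsilon N}2+\frac{\varepsilon\Lambda}2\le\varepsilon\max\{N,\Lambda\}.$$
This is (AEA), and Theorem 5 applies. ∎
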